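# Counting Essential DAGs by Indegrees: #P-Completeness and a Nearly Tight Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Bizzaro, Serafini and Malhotra (2024) count Markov equivalence classes of size one under logical constraints. Their algorithm computes the number of models with a given cardinality vector, which records how many nodes have each 1-type and each number of parents of each 1-type. For $n$ nodes, a fixed number $u$ of 1-types and indegrees at most $d$, it takes time $n^{O(d^u)}$. We show that, under the randomized Exponential Time Hypothesis (rETH), the exponent $d^u$ is optimal for this task up to a polylogarithmic factor. This holds for every $u\ge1$, already when the only constraint is that each node has one of $u$ colours. Unconditionally, the task is #P-complete under Turing reductions when $d$ is part of the input. The same proof shows that counting labelled DAGs with a given indegree sequence is #P-complete and, under rETH, impossible in time $2^{O(n/\log^{11}n)}$. Our bounds concern the count for a given vector, not the sum over all vectors.

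## 1 Introduction

We prove lower bounds for counting Directed Acyclic Graphs (DAGs) and Markov Equivalence Classes (MECs) by their indegrees. A DAG that is alone in its MEC is called *essential*. These are the causal structures that conditional independences determine completely. Bizzaro, Serafini and Malhotra (2024) showed that First-Order Model Counting (FOMC) in two-variable logic remains polynomial in the domain size $n$ when one relation must be an essential DAG with indegrees at most a constant $d$.

Their Algorithm 1 takes a vector $\mathbf k$, which lists how many nodes have each 1-type and each number of parents of each 1-type. It returns the number of models with these statistics. Such counts can be combined to impose any constraint on the indegree distribution, but they are expensive: with $u$ 1-types, the running time is $n^{O(d^u)}$. One may hope to do much better. Without acyclicity, the number of digraphs with given indegrees is just a product of binomial coefficients.

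We show that little improvement is possible. Fix $u\geq 1$, and let the logical constraint say only that each node has one of $u$ colours.

- When $d$ is part of the input, computing the count for a given $\mathbf k$ is #P-complete under Turing reductions.
- Under the randomized Exponential Time Hypothesis (rETH), no algorithm computes it in time $n^{O(d^u/\log^{u+11}d)}$. Nor does any run in time $2^{O(d^{u-\varepsilon})}n^{O(1)}$ for a constant $\varepsilon>0$.

The same bounds hold for every universal two-variable sentence with $u$ 1-types among which edges are neither forbidden nor forced. All the DAGs in our hard instances are essential, so the bounds also apply to counting ordinary DAGs and MECs. They do not apply to the sum over all $\mathbf k$, which can be easier than its terms.

The proof works modulo a prime $p$. Inclusion–exclusion writes the number of DAGs as an alternating sum over ordered partitions of the nodes. We choose the indegrees so that almost all terms vanish or cancel modulo $p$. In the surviving terms, the numbers of nodes of the $u$ colours advance like the wheels of an odometer. At each reading in a set of our choice, exactly one of several special nodes is inserted. The sum then becomes the permanent of a submatrix of Pascal's triangle. Finally, we encode any sparse permanent by such a submatrix, with only a polylogarithmic loss when $p$ is fixed.

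Section 2 reviews earlier work and Section 3 collects the tools. Section 4 contains the construction and the main theorem. Section 5 specializes it to uncoloured DAGs, and Section 6 lists what remains open.

## 2 Related Work

Robinson (1973) counted labelled DAGs by inclusion–exclusion, and Steinsky (2003) did the same for essential DAGs. Talvitie, Vuoksenmaa and Koivisto (2019) sample DAGs in polynomial time when each node is weighted by a common function of its indegree. Bizzaro, Serafini and Malhotra (2024), the work closest to ours, refine Steinsky's recursion by 1-types and indegrees. We know of no earlier hardness result for counting DAGs or essential DAGs from their indegrees alone.

Counting matrices with given margins is polynomial for bounded column sums (Miller and Harrison 2013). The complexity of the general problem, and of counting undirected graphs with given degrees, is the subject of a recent preprint (arXiv:2612.34544). In those problems both ends of each edge are constrained. In ours the outdegrees are free, and only acyclicity links the choices of different nodes.

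FOMC is polynomial in $n$ for two-variable logic with counting quantifiers (Kuželka 2021), also with an acyclicity axiom (Malhotra, Bizzaro and Serafini 2023). Weighted FOMC is $\#\mathrm P_1$-hard with three variables (Beame et al. 2015) or with two acyclic relations (Kuang et al. 2025). For counting quantifiers, Tóth and Kuželka (2024) bound the degree of the polynomial from above. We bound such a degree from below.

Several of our ingredients are standard. Recovering a permanent from its residues goes back to Valiant (1979). Cancellation by symmetries of prime order is common in modular counting (Faben and Jerrum 2015). Beneš networks have been used for lower bounds under ETH, for example by Curticapean et al. (2025). We also use Berger's (1961) unordered code and the checksum of Varshamov and Tenengolts (1965). The main new ingredient is the choice of indegrees in Section 4.3.

## 3 Background

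### 3.1 Notation and Basic Combinatorics

We write $[n]=\{1,\dots,n\}$. For vectors, $|\mathbf t|=\sum_i t_i$ and $\binom{\mathbf z}{\mathbf t}=\prod_i\binom{z_i}{t_i}$. The all-ones vector is $\mathbf 1$.

Throughout, $p$ is an odd prime and digits are taken in base $p$. We write $a\preceq b$ if each digit of $a$ is at most the corresponding digit of $b$. This implies $a\le b$. We extend $\preceq$ to vectors coordinatewise. An *antichain* is a set of pairwise $\preceq$-incomparable numbers.

*Lucas' theorem* says that $\binom ba$ is congruent modulo $p$ to the product of the binomial coefficients of corresponding digits. In particular, $\binom ba\not\equiv0 \pmod p$ if and only if $a\preceq b$.

**Proposition 1 (Berger 1961).** *For every $h\ge1$ there are an integer $g>h$ with $p^g\le hp^{h+2}$ and an explicit injection $\beta\colon[0,p^h)\to[0,p^g)$ with the following properties. Its image is an antichain containing neither $0$ nor $p^g-1$, and $\binom{\beta(y)}{e}\equiv\binom ye\pmod p$ for all $e<p^h$.*

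*Proof.* Let $s$ be least with $p^s>h(p-1)$, and let $g=h+s$. Writing $\mathrm{ds}(y)$ for the digit sum, put
$$\beta(y)=y+p^h\big(h(p-1)-\mathrm{ds}(y)\big).$$
If $\beta(y)\preceq\beta(y')$, then $y\preceq y'$ and $\mathrm{ds}(y)\ge \mathrm{ds}(y')$, so $y=y'$. An antichain with more than one element contains neither the least nor the greatest element. The congruence follows from Lucas' theorem. ∎

We call the numbers $\beta(y)$ *codewords*.

**Proposition 2 (Beneš 1964).** *Every permutation of $\{0,\dots,p-1\}^h$ is a composition of $2h-1$ permutations that change only coordinate $1,2,\dots,h,\dots,2,1$, respectively. They can be found in time polynomial in $p^h$.*

*Proof.* The case $h=1$ is trivial. Otherwise write points as $(x,y)$, where $x$ is the first coordinate. For each point, join its $y$ to the $y$ of its image. This gives a $p$-regular bipartite multigraph, which by König's theorem has a proper edge colouring with colours $0,\dots,p-1$. First replace $x$ by the colour. Then, within each colour, move every $y$ to its target by induction. Finally correct $x$. ∎

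### 3.2 Essential DAGs

Two DAGs are Markov equivalent if they encode the same conditional independences. We only need the following description of the classes of size one, where $\mathrm{pa}(v)$ is the set of parents of $v$.

**Proposition 3 (Andersson, Madigan and Perlman 1997).** *A DAG is essential if and only if it has no edge $a\to b$ with $\mathrm{pa}(b)=\mathrm{pa}(a)\cup\{a\}$.*

### 3.3 First-Order Model Counting

Fix a quantifier-free formula $\phi(x,y)$ over unary and binary predicates, including a binary predicate $R$. Let
$$\Psi_d:=\forall xy.\,\phi(x,y)\ \land\ \mathit{EssentialDAG}(R,d),$$
where the axiom requires $R$ to be an essential DAG with indegrees at most $d$.

A *1-type* assigns truth values to the atoms in one variable. A *2-table* assigns truth values to the atoms containing both $x$ and $y$. A 1-type is *admissible* if it satisfies $\phi(x,x)\land\neg R(x,x)$. No other 1-type occurs in a model, so we discard the others.

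A 2-table is *consistent* with admissible 1-types $i$ for $x$ and $j$ for $y$ if together they satisfy $\phi(x,y)\land\phi(y,x)$. An interpretation satisfies $\forall xy.\,\phi(x,y)$ exactly when all its 1-types are admissible and all its pairs have consistent 2-tables. Let $c^+_{ij}$ count the consistent 2-tables with $R(x,y)\land\neg R(y,x)$, and let $c^0_{ij}$ count those with $\neg R(x,y)\land\neg R(y,x)$.

The *extended 1-type* of a node is the pair $(j,\mathbf t)$, where $j$ is its 1-type and $t_i$ is the number of its parents of 1-type $i$. A *cardinality vector* $\mathbf k$ gives the number of nodes of each extended 1-type. We write $\mathrm{FOMC}(\Psi_d,\mathbf k)$ for the number of models on $[n]$, $n=|\mathbf k|$, with cardinality vector $\mathbf k$. As inputs, $d$ and $\mathbf k$ are written in unary, and $d\geq2$.

**Theorem 1 (Bizzaro, Serafini and Malhotra 2024, Algorithm 1).** *If $\phi$ is fixed and has $u$ admissible 1-types, then $\mathrm{FOMC}(\Psi_d,\mathbf k)$ can be computed in time $n^{O(d^u)}$.*

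### 3.4 Permanents

The permanent $\operatorname{per}A$ of a square 0/1 matrix counts the perfect matchings of the bipartite graph between its rows and columns. The hypothesis rETH states that, for some $\delta>0$, no randomized algorithm with error at most $1/3$ decides 3-SAT on $\nu$ variables in time $2^{\delta\nu}$.

**Theorem 2.** *Let $A$ range over square 0/1 matrices, and let $m$ be the number of ones in $A$.*

1. *Computing $\operatorname{per}A$ is #P-hard under Turing reductions (Valiant 1979).*
2. *Under rETH, no randomized algorithm computes $\operatorname{per}A \bmod 3$ in time $2^{o(m)}$ (Dell et al. 2014, proof of Theorem 1.3(iii)).*

For the second part, Dell et al. turn a 3-CNF formula into a matrix with linearly many ones, whose permanent is congruent modulo 3 to the number of satisfying assignments. They then apply the lower bound of Calabro et al. (2003) for formulas with at most one solution.

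## 4 Lower Bounds with the Essential DAG Axiom

We fix $u\ge1$. We first pass to a purely combinatorial problem, then express its answer modulo $p$, and finally make that expression equal to a permanent.

### 4.1 From Models to DAGs

**Definition 1 (Free Set).** A set of admissible 1-types is *free* if $c^+_{ij}>0$ and $c^0_{ij}>0$ for all $i,j$ in the set, including $i=j$.

**Example 1.** Let $\phi$ say that $x$ satisfies exactly one of the unary predicates $U_1,\dots,U_u$, and let $R$ be the only binary predicate. There are exactly $u$ admissible 1-types, and they form a free set. For $u=1$ we can simply take $\phi=\top$.

**Definition 2 (Specification).** A *specification* $\mathcal S$ gives each node $v$ of a finite set a *colour* in $[u]$ and a *demand* $\mathbf t(v)\in\mathbb N^u$. A DAG *realizes* $\mathcal S$ if each $v$ has exactly $t_i(v)$ parents of colour $i$, for all $i$. We write $D(\mathcal S)$ for the number of such DAGs. We call $\mathcal S$ *separated* if no two of the indegrees $|\mathbf t(v)|$ differ by exactly one.

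If the colours are identified with 1-types, a specification determines a cardinality vector.

**Proposition 4.** *Let the colours be a free set of 1-types of $\phi$. Let $\mathcal S$ be a separated specification with indegrees at most $d$ and cardinality vector $\mathbf k$. Then every DAG realizing $\mathcal S$ is essential, and $D(\mathcal S)$ can be computed in polynomial time from $\mathcal S$ and $\mathrm{FOMC}(\Psi_d,\mathbf k)$.*

*Proof.* If $\mathrm{pa}(b)=\mathrm{pa}(a)\cup\{a\}$, then the indegrees of $a$ and $b$ differ by one. So the first claim follows from Proposition 3.

Suppose $D(\mathcal S)>0$. All DAGs realizing $\mathcal S$ have the same number $m_{ij}$ of edges from colour $i$ to colour $j$, namely the sum of $t_i(v)$ over the nodes of colour $j$. They therefore also have the same number $q_{ij}$ of non-adjacent pairs with colours $i$ and $j$. A model is obtained by distributing the extended 1-types, choosing the DAG, and choosing the 2-tables. Hence
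$$\mathrm{FOMC}(\Psi_d,\mathbf k)=\frac{n!}{\prod_J k_J!}\; D(\mathcal S)\prod_{i,j}(c^+_{ij})^{m_{ij}}\prod_{i\le j}(c^0_{ij})^{q_{ij}},$$
where $J$ ranges over the extended 1-types. The factors other than $D(\mathcal S)$ are positive and easy to compute, so we can divide by them. If $D(\mathcal S)=0$, the model count is also zero. ∎

### 4.2 Counting DAGs Modulo a Prime

Our specifications consist of groups of identical nodes.

**Definition 3 (Items).** An *item* $x$ has a colour in $[u]$, a *size* $s(x)\in\{1/p,1,p\}$ and a *label* $\boldsymbol\ell(x)\in\mathbb N^u$. A finite family $X$ of items defines a specification $\mathcal S_X$ with the following nodes:

- for each item $x$, there are $p\,s(x)$ nodes of its colour with demand $p\,\boldsymbol\ell(x)+(p-1)\mathbf 1$;
- for each colour, there are $p-1$ *sources* with demand $\mathbf 0$.

The non-zero indegrees of $\mathcal S_X$ are at least $2$ and congruent to each other modulo $p$. Thus $\mathcal S_X$ is always separated.

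**Definition 4 (Schedule).** Let $(B_1,\dots,B_r)$ be an ordered partition of $X$ into non-empty blocks. The items of $B_j$ are *placed at time $j$*. The *position* at time $j$ is the vector $\mathbf z^j$ whose $i$-th entry is the total size of the items of colour $i$ placed before time $j$.

The partition is a *schedule* if, for all $j\in[r]$, the vector $\mathbf z^j$ is integral and $\boldsymbol\ell(x)\preceq\mathbf z^j$ for every $x\in B_j$. Its *weight* is
$$(-1)^{|X|-r}\prod_{j=1}^r\prod_{x\in B_j}\binom{\mathbf z^j}{\boldsymbol\ell(x)}.$$

**Proposition 5.** *Modulo $p$, the number $D(\mathcal S_X)$ equals the sum of the weights of all schedules.*

*Proof.* Let $S$ be the set of sources and $U$ the set of other nodes. For a set $T$ of nodes, let $\mathbf n(T)$ count its nodes by colour. For $T\subseteq U$, let $D_T$ count the DAGs on $S\cup T$ that meet the demands of these nodes. Then $D_\emptyset=1$.

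If $T\neq\emptyset$, each such DAG has a sink in $T$. Inclusion–exclusion over sets $C$ of sinks gives
$$D_T=\sum_{\emptyset\ne C\subseteq T}(-1)^{|C|-1}\,D_{T\setminus C}\prod_{v\in C}\binom{\mathbf n(S\cup (T\setminus C))}{\mathbf t(v)}.\tag{1}$$
Unrolling this recursion, we obtain
$$D(\mathcal S_X)=\sum_{(C_1,\dots,C_r)}(-1)^{|U|-r}\prod_{j=1}^r\prod_{v\in C_j}\binom{\mathbf n(S\cup C_1\cup\dots\cup C_{j-1})}{\mathbf t(v)},\tag{2}$$
where the sum is over the ordered partitions of $U$.

Rotate the nodes of each item cyclically, independently for different items. This is an action of a $p$-group, and it preserves the terms of (2). Modulo $p$, only the fixed partitions remain. These are the partitions that split no item, that is, the ordered partitions of $X$.

Each item has $1$, $p$ or $p^2$ nodes, so $|U|\equiv|X|\pmod 2$. By Fermat's little theorem, the nodes of an item $x$ placed at time $j$ together contribute, modulo $p$, the factor
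$$\binom{p\,\mathbf z^j+(p-1)\mathbf 1}{p\,\boldsymbol\ell(x)+(p-1)\mathbf 1}.$$
If $z^j_i$ is not an integer, the last digit of $pz_i^j+p-1$ is less than $p-1$, and this factor vanishes modulo $p$. If $\mathbf z^j$ is integral, the factor is congruent to $\binom{\mathbf z^j}{\boldsymbol\ell(x)}$, which vanishes unless $\boldsymbol\ell(x)\preceq\mathbf z^j$. ∎

### 4.3 Indegrees that Produce a Permanent

Let $g\ge1$, and let $Y\subseteq[0,p^g)$ be an antichain not containing $p^g-1$. Suppose we are given $N\geq1$ distinct *columns* $\mathbf b_1,\dots,\mathbf b_N\in Y^u$ and $N$ *rows* $\mathbf e_1,\dots,\mathbf e_N\in[0,p^g)^u$. Assume that, for each $j$, at most three indices $i$ satisfy $\mathbf e_i\preceq\mathbf b_j$. We construct items whose schedules correspond to the perfect matchings of rows to columns.

Put $P=p^{g+1}$ and $w^*=P-p$. Write $\hat y=py+p-1$, and apply this notation to tuples coordinatewise. For $0\le i\le u$, let $\Sigma_i$ be the set of tuples obtained by deleting the first $i$ coordinates of a column. Thus $\Sigma_0$ is the set of columns, and $\Sigma_u$ contains only the empty tuple $()$.

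For $i\in[u]$ and $\sigma\in\Sigma_i$, the *lap* of $\sigma$ is
$$W_\sigma=\{py:0\le y<p^g\}\ \cup\ \{py+q:(y,\sigma)\in\Sigma_{i-1},\ 0<q<p\}.$$
Its *stations* are its elements with last digit $p-1$, namely the numbers $\hat y$ with $(y,\sigma)\in\Sigma_{i-1}$. Since $p^g-1\notin Y$, its largest element is $w^*$, which is not a station. For $w\in W_\sigma$, let $w^+$ be the next element of $W_\sigma\cup\{P\}$. Then $w^+-w\in\{1,p\}$, and $w^+-w=1$ at stations.

The family $X$ consists of the following items. In the first two lines, $\sigma\in\Sigma_i$ and $w\in W_\sigma$, and $w$ occupies coordinate $i$ of the label.

| Item | Present for | Colour | Size | Label |
|---|---|---|---|---|
| *step* $(\sigma,w)$ | $w$ not a station | $i$ | $w^+-w$ | $(0,\dots,0,w,\hat\sigma)$ |
| *step* $(\sigma,w)$ | $w$ a station, $i\ge2$ | $i$ | $1$ | $(0,\dots,0,w^*,w,\hat\sigma)$ |
| $p-1$ *fillers* | each column $\mathbf b$ | $1$ | $1/p$ | $\hat{\mathbf b}$ |
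| one *token* | each row $\mathbf e$ | $1$ | $1/p$ | $\hat{\mathbf e}$ |

The intention is that coordinate $i-1$ runs one lap whenever coordinate $i$ waits at a station. Coordinate $1$ has no step at its stations. To leave one, it needs the fillers of the current column and one token.

**Example 2.** Let $p=3$, $u=g=1$ and $Y=\{1\}$, with the single column $1$ and the single row $0$. The lap is $\{0,3,4,5,6\}$, and its station is $5$. The specification has 29 nodes:

| | sources | step 0 | step 3 | step 4 | fillers | token | step 6 |
|---|---|---|---|---|---|---|---|
| nodes | 2 | 9 | 3 | 3 | 2 | 1 | 9 |
| indegree | 0 | 2 | 11 | 14 | 17 | 8 | 20 |

The only schedule places the items from left to right, with the fillers and the token in one block. The number of DAGs is therefore $1$ modulo $3$.

**Proposition 6.** *For this family $X$,*
$$D(\mathcal S_X)\equiv(-1)^{|\Sigma_1|+\dots+|\Sigma_{u-1}|}\ \operatorname{per}\left(\binom{\mathbf b_j}{\mathbf e_i}\right)_{i,j\in[N]}\pmod p.$$

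*Proof.* Fix a schedule. Call $\mathbf z^j\bmod P$ the *state* at time $j$. All entries of labels are below $P$, so by Lucas' theorem we may use states in place of positions. An item is *available* if its label is $\preceq$ the state.

Call a time *$i$-active* if coordinates $i+1,\dots,u$ of the state all have last digit $p-1$. Items of colour at most $i$ are available only at $i$-active times. Fillers and tokens are available only at $0$-active times. For $\sigma\in\Sigma_i$, let $I_\sigma$ be the set of times at which coordinates $i+1,\dots,u$ of the state equal $\hat\sigma$.

*The laps are forced.* We prove two statements by downward induction, the first for $0\le i\le u$ and the second for $1\le i\le u$.

- **(A$_i$)** The sets $I_\sigma$, $\sigma\in\Sigma_i$, are non-empty intervals that partition the $i$-active times.
- **(B$_i$)** For $\sigma\in\Sigma_i$, coordinate $i$ of the state is $0$ at the start of $I_\sigma$. The blocks in $I_\sigma$ that contain items of colour $i$ correspond, in order, to the elements $w\in W_\sigma$. The block for $w$ moves coordinate $i$ from $w$ to $w^+ \bmod P$. If $i=1$ and $w$ is a station, this block has exactly $p$ items of colour $1$, all fillers or tokens. Otherwise its only item of colour $i$ is the step $(\sigma,w)$.

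Statement (A$_u$) is trivial. Assume (A$_i$) with $i\ge1$. Since $Y$ is an antichain, distinct members of $\Sigma_i$ are incomparable. Hence all steps $(\sigma,\cdot)$ are placed during $I_\sigma$, and no other step of colour $i$ is placed then.

Coordinate $i$ starts at $0$ and is changed only by blocks in these intervals. We treat the intervals chronologically and show that each returns it to $0$. So we may assume that it is $0$ at the start of $I_\sigma$.

Suppose that coordinate $i$ has reached $w\in W_\sigma$, and that the steps $(\sigma,w')$ placed so far are exactly those with $w'<w$. The step $(\sigma,w^*)$ is still unplaced, so there is a next block in $I_\sigma$ with an item of colour $i$. No step $(\sigma,w')$ with $w'>w$ is available for this block. There are two cases.

- If $i\ge2$ or $w$ is not a station, the only unplaced and available item of colour $i$ is the step $(\sigma,w)$.
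- If $i=1$ and $w$ is a station, the state is $\hat{\mathbf b}$ for a column $\mathbf b$. The unplaced and available items of colour $1$ are among the $p-1$ fillers of $\mathbf b$ and at most three tokens. Their number is at most $p+2<2p$. The block is not the last one, because $(\sigma,w^*)$ comes later. The next position is therefore integral, so the block contains exactly $p$ of these items.

In both cases coordinate $i$ moves to $w^+ \bmod P$. After the step $(\sigma,w^*)$ it is $0$, and no unplaced item of colour $i$ is available in the rest of $I_\sigma$. This proves (B$_i$).

A time is $(i-1)$-active exactly when it lies in some $I_\sigma$, $\sigma\in\Sigma_i$, and coordinate $i$ is at a station $\hat y$ of $W_\sigma$. By (B$_i$), the times with given $\sigma$ and $y$ form a non-empty interval. This interval is $I_{(y,\sigma)}$, and it ends with the block for $\hat y$. This proves (A$_{i-1}$).

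*Each column receives one token.* By (A$_0$) and the antichain property, the fillers of $\mathbf b$ are available only in state $\hat{\mathbf b}$. By (B$_1$), exactly one block in this state has items of colour $1$, and it has $p$ of them. They must be the $p-1$ fillers and one token. All tokens are placed in such blocks. The schedule thus defines a perfect matching $\pi$ of rows to columns, with $\mathbf e\preceq\mathbf b$ for every matched pair.

*Each lap ends with a step of the next colour.* Let $i\ge2$, $\sigma\in\Sigma_i$ and $\tau=(y,\sigma)\in\Sigma_{i-1}$. The last block of $I_\tau$ contains the step $(\sigma,\hat y)$. Its label forces coordinate $i-1$ to be $w^*$ at that time. By (B$_{i-1}$), the step $(\tau,w^*)$ has not been placed earlier. Since it must be placed within $I_\tau$, it lies in the same block.

*The matching determines the schedule.* For $i\in[u]$ and $\sigma\in\Sigma_i$, define a sequence $Q_\sigma$ of blocks by going through $W_\sigma$ in increasing order:

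- if $w$ is not a station, append the block consisting of the step $(\sigma,w)$;
- if $w=\hat y$ and $i=1$, append the block consisting of the fillers of $(y,\sigma)$ and the token matched to that column by $\pi$;
- if $w=\hat y$ and $i\ge2$, append $Q_{(y,\sigma)}$, with the step $(\sigma,\hat y)$ added to its last block.

We claim that the blocks in $I_\sigma$ form $Q_\sigma$ once the items of colours above $i$ are deleted.

A block has at most one item of each such colour, and this item has size $1$ or $p$. Placing it changes the corresponding coordinate of the state, so it can lie only in the last block of $I_\sigma$. For $i<u$, that block also contains $(\sigma,w^*)$. Thus the deletion leaves no empty block. For $i=1$, the claim now follows from (B$_1$). For $i\ge2$, items of colours below $i$ occur within $I_\sigma$ only in the intervals $I_{(y,\sigma)}$, so the claim follows from (B$_i$) by upward induction on $i$. In particular, the whole schedule is $Q_{()}$.

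*The weights.* Conversely, take any perfect matching $\pi$ whose pairs satisfy $\mathbf e\preceq\mathbf b$, and form $Q_{()}$. Every block has integral total size in each colour, and every lap advances its coordinate by $P$. Consequently each step and each filler is placed in the state equal to its label, and contributes $1$ modulo $p$. The token of a row $\mathbf e$ matched to $\mathbf b$ is placed in state $\hat{\mathbf b}$, and contributes $\binom{\hat{\mathbf b}}{\hat{\mathbf e}}\equiv\binom{\mathbf b}{\mathbf e}$. So $Q_{()}$ is a schedule.

It has $N$ blocks with $p$ items and $|\Sigma_1|+\dots+|\Sigma_{u-1}|$ blocks with two items. All other blocks have one item. As $p-1$ is even, its sign is the one in the statement. Summing over $\pi$ and applying Proposition 5 completes the proof. ∎

We now express this result in terms of Pascal's triangle and record the size of the construction.

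**Definition 5 (Pascal Instance).** A *Pascal instance with $H\geq1$ digits* consists of integers $e_1,\dots,e_N$ and distinct integers $b_1,\dots,b_N$ in $[0,p^H)$, where $N\ge1$ and, for each $j$, at most three indices $i$ satisfy $e_i\preceq b_j$. Its *value* is the permanent of the matrix $\big(\binom{b_j}{e_i}\big)_{i,j}$ modulo $p$.

**Proposition 7.** *From a Pascal instance with $H$ digits one can compute, in time polynomial in $p^H$, a separated specification $\mathcal S$, an integer $d$ and a sign $\epsilon$ such that $\epsilon D(\mathcal S)$ is congruent modulo $p$ to the value of the instance. The specification has indegrees at most $d$ and at most $2d^u$ nodes, and*
$$p^H\le d^u\le(uHp^5)^u\,p^H.$$

*Proof.* Let $h=\lceil H/u\rceil$, and take $g$ and $\beta$ from Proposition 1. Let $Y$ be the set of codewords. Cut each $e_i$ and $b_j$ into $u$ numbers of $h$ digits, and apply $\beta$ to the pieces of $b_j$. This gives rows $\mathbf e_i$ and distinct columns $\mathbf b_j\in Y^u$ with $\binom{\mathbf b_j}{\mathbf e_i}\equiv\binom{b_j}{e_i}$. In particular, $\mathbf e_i\preceq\mathbf b_j$ if and only if $e_i\preceq b_j$. Apply Proposition 6, and let $\mathcal S=\mathcal S_X$.

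Every entry of a demand is less than $p^{g+2}$, so we take $d=up^{g+2}$. The bounds on $d^u$ follow from $p^h\le p^g\le hp^{h+2}$ and $H\le hu\le H+u$.

There are at most $up^{g(u-1)}$ laps. Counting $p-1$ fillers and one token for each station of colour $1$, each lap accounts for $pP=p^{g+2}$ nodes. Including the sources, there are at most $up^{gu+2}+u(p-1)\le2d^u$ nodes. ∎

### 4.4 Sparse Permanents in Pascal's Triangle

To reach the exponent $d^u$, we must encode a matrix with $m$ ones so that $p^H$ is almost linear in $m$. Recall that a matrix with a zero row or column has permanent $0$.

**Proposition 8.** *Let $A$ be a square 0/1 matrix with $m$ ones and no zero row or column. In time polynomial in $m$ and $p$, one can compute a Pascal instance and a residue $\gamma\not\equiv0\pmod p$ such that the value of the instance is $\gamma\operatorname{per}A$. Moreover, $p^H$ is polynomial in $m$ and $p$. For $p=3$, we have $m\le 3^H=o(m\log^{10}m)$.*

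*Proof.* View $A$ as a bipartite graph between rows and columns. We modify this graph twice without changing its number of perfect matchings, and then give its vertices numbers.

*Reducing the degrees.* We use standard vertex splitting (see Dagum and Luby 1992). Replace a vertex of degree at least four by a path on three vertices. Attach two of its edges to one end and the others to the other end. A perfect matching matches the middle vertex to one end and uses exactly one of the old edges, so the count is preserved. After at most $2m$ replacements, all degrees are at most three. The two sides still have equal size, which is at most $3m$.

*Routing the edges.* Let $h$ be least with $p^h\ge3m$. Give the rows distinct *addresses* $\alpha(v)\in\{0,\dots,p-1\}^h$, and do the same for the columns. By König's theorem, the edges split into three matchings. Extend each matching to a permutation of the addresses, and decompose it by Proposition 2.

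Carry out each of the $2h-1$ rounds in exactly $p-1$ moves, each changing the relevant coordinate by at most one. Every edge then has a walk $\alpha^0,\dots,\alpha^L$ from the address of its row to that of its column, where $L=(2h-1)(p-1)\ge2$. Walks of the same matching have distinct addresses at the start of each round, and only one coordinate changes during the round. Hence at most $p$ of them share an address at any given time.

Replace each edge between a row $v_0$ and a column $c$ by a path
$$v_0,\ c_1,\ v_1,\ \dots,\ c_L,\ v_L,\ c.$$
The new row $v_j$ has address $\alpha^j$. The new column $c_j$ has as its address the coordinatewise maximum of $\alpha^{j-1}$ and $\alpha^j$. Replacing an edge by a path of odd length preserves the number of perfect matchings. The resulting graph has three properties:

- at most $3pL+1$ rows share an address;
- if a row $v$ is adjacent to a column $c$, then $\alpha(c)-\alpha(v)$ is zero or a unit vector;
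- every column has at most three neighbours, and no two columns have the same neighbourhood.

*Distinguishing the rows.* Split the rows into three *classes* so that the neighbours of each column lie in different classes. To do so, put the old rows in the first class. For each old column, give its neighbours $v_L$ distinct classes. Then treat $v_1,\dots,v_{L-1}$ greedily on each path, since each has at most two classes to avoid.

Number the rows at each address. The *tag* of a row $v$ consists of this number and the two checksums
$$\sum_{i=1}^h\alpha_i(v)\qquad\text{and}\qquad\sum_{i=1}^h i\,\alpha_i(v)\bmod h.$$
There are $\Lambda=O(p^3h^3)$ possible tags, and they have the following property.

> (∗) If $v'$ is adjacent to $c$, the row $v$ has the same tag as $v'$, and $\alpha(v)\le\alpha(c)$ coordinatewise, then $v=v'$.

Indeed, by the first checksum, the non-negative vectors $\alpha(c)-\alpha(v)$ and $\alpha(c)-\alpha(v')$ are both zero or both unit vectors. By the second checksum they are equal. So $v$ and $v'$ have the same address and the same number.

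*The instance.* Represent the tags by distinct codewords of Proposition 1. These have $g_1$ digits, where $p^{g_1}=O(p^3\Lambda\log\Lambda)$. Our integers have $H=h+3g_1$ digits: an address, followed by one field of $g_1$ digits for each class.

- For a row $v$, the integer $e_v$ has address $\alpha(v)$. The field of the class of $v$ holds the codeword of its tag. The other fields are zero.
- For a column $c$, the integer $b_c$ has address $\alpha(c)$. Each field holds the codeword of the neighbour of $c$ in that class, or zero if there is none.

Suppose $e_v\preceq b_c$. Codewords are non-zero and form an antichain, so $c$ has a neighbour with the same tag as $v$. By (∗), this neighbour is $v$. Conversely, if $v$ is adjacent to $c$, then Lucas' theorem gives
$$\binom{b_c}{e_v}\equiv\prod_{i=1}^h\binom{\alpha_i(c)}{\alpha_i(v)}=\frac{\alpha(c)!}{\alpha(v)!}\pmod p,$$
where $\alpha!=\prod_i\alpha_i!$ is invertible modulo $p$. The equality holds because each difference $\alpha_i(c)-\alpha_i(v)$ is $0$ or $1$.

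Thus $e_v\preceq b_c$ exactly when $v$ and $c$ are adjacent. It follows that the $b_c$ are distinct and that we have a Pascal instance. Modulo $p$, its matrix is the bipartite adjacency matrix with rescaled rows and columns. Its value is therefore $\gamma\operatorname{per}A$, where $\gamma=\prod_c\alpha(c)!\big/\prod_v\alpha(v)!$.

Finally, $3m\le p^h<3mp$, so $p^H$ is at least $m$ and is polynomial in $m$ and $p$. For $p=3$ we get $3^H=O\big(m\,h^9\log^3h\big)=o(m\log^{10}m)$. ∎

### 4.5 The Main Theorem

Combining the reductions gives the following result.

**Theorem 3.** *Fix $u\ge1$ and a formula $\phi$ that has a free set of $u$ 1-types. Consider the problem of computing $\mathrm{FOMC}(\Psi_d,\mathbf k)$ from $d$ and $\mathbf k$.*

1. *The problem is #P-complete under polynomial-time Turing reductions.*
2. *Under rETH, no randomized algorithm with error at most $1/3$ solves it in time*
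$$2^{O(d^u/\log^{u+10}d)},$$
*even on inputs with $n\le2d^u$. In particular, none solves it in time $n^{O(d^u/\log^{u+11}d)}$, or in time $2^{O(d^{u-\varepsilon})}n^{O(1)}$ for a constant $\varepsilon>0$.*

*Both statements hold already for cardinality vectors of separated specifications.*

*Proof.* An interpretation has $O(n^2)$ bits and can be checked in polynomial time using Proposition 3. So the problem is in #P.

Let $A$ be a square 0/1 matrix with $m$ ones and no zero row or column. For any odd prime $p$, Propositions 8, 7 and 4 compute $\operatorname{per}A\bmod p$ from a single value $\mathrm{FOMC}(\Psi_d,\mathbf k)$, in time polynomial in $m$ and $p$. The division in Proposition 4 is performed over the integers, before reducing modulo $p$.

The first $m$ odd primes are polynomially bounded, and their product exceeds $2^m\ge\operatorname{per}A$. The Chinese remainder theorem therefore recovers $\operatorname{per}A$. By Theorem 2(1), this proves the first statement.

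For the second, use only $p=3$. Then $H=O(\log m)$, and Propositions 7 and 8 give
$$m\le d^u=o(m\log^{u+10}m),\qquad n\le2d^u.$$
Since $\log d\ge(\log m)/u$, we have $d^u/\log^{u+10}d=o(m)$. An algorithm with the displayed running time would compute $\operatorname{per}A\bmod3$ in time $2^{o(m)}$, contradicting Theorem 2(2). The other two running times fall within the displayed one when $n\le2d^u$. ∎

When all admissible 1-types form a free set, as in Example 1, the number $u$ is the same in Theorems 1 and 3. Under rETH, the exponent in Theorem 1 is then optimal up to a factor of $\log^{u+11}d$.

## 5 Counting DAGs by Indegrees

We now take $u=1$ and $\phi=\top$. A specification is then an indegree sequence, and $k_t$ is the number of nodes of indegree $t$. The model count is the number $a_{\mathbf k}$ of essential DAGs studied in Section 5 of Bizzaro, Serafini and Malhotra (2024).

**Corollary 1.** *Each of the following numbers is #P-hard to compute under Turing reductions. Under rETH, none can be computed in randomized time $2^{O(n/\log^{11}n)}$.*

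1. *The number of DAGs on $[n]$ in which node $v$ has indegree $t_v$, given $t_1,\dots,t_n$.*
2. *The number $a_{\mathbf k}$ of essential DAGs with indegree vector $\mathbf k$.*
3. *The number of MECs containing a DAG with indegree vector $\mathbf k$.*

*The first two problems are #P-complete.*

*Proof.* For a separated sequence, every realization is essential. Hence the second and third numbers coincide, and both equal the first multiplied by $n!/\prod_tk_t!$. The lower bounds follow from Theorem 3, whose second part allows us to assume $n\le2d$. The first two numbers count objects that can be checked in polynomial time. ∎

For the first two problems, the conditional bound is close to the known algorithms. Recursion (1) solves the first in time $3^nn^{O(1)}$. The recursion of Bizzaro, Serafini and Malhotra for $a_{\mathbf k}$ visits $\prod_t(k_t+1)\le2^n$ vectors and sums at most $2^n$ terms for each, so it takes time $4^nn^{O(1)}$. By contrast, Steinsky's formula computes $\sum_{|\mathbf k|=n}a_{\mathbf k}$ in polynomial time.

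## 6 Conclusion

Counting essential DAGs with a given cardinality vector is #P-complete once the indegree bound is part of the input, even without logical constraints. Under rETH, the exponent $d^u$ of the algorithm of Bizzaro, Serafini and Malhotra cannot in general be lowered by more than a polylogarithmic factor, for any fixed $u$. The difficulty comes from combining acyclicity with exact indegrees, since essentiality holds automatically in our instances.

Three questions remain. The first is whether the polylogarithmic gap can be closed. The second is whether deterministic ETH gives the same bound, as we use randomness only through Theorem 2(2). The third is whether the dependence on $d$ can be moved out of the exponent of $n$: our instances have $n=O(d^u)$, so they do not exclude time $2^{O(d^u)}n^{O(1)}$.
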